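\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{One Bit under Siege --- A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a channel may fail after any bit, a natural goal is a binary prefix
code maximizing $\sum_{i=1}^n p(i)\theta^{l(i)}$, where $0<\theta<1$.
Baer proved that, if the likeliest symbol has probability at least
$2\theta/(2\theta+3)$, then some optimal code gives it a one-bit
codeword.  His proof traces the last steps of a generalized Huffman
algorithm.  Here the full theorem is proved by one exchange: the
likeliest symbol moves up a level, and the two lightest other subtrees
on its level move down.  The proof uses no coding algorithm, no case
analysis, and no earlier result.  The same exchange bounds the length of
the shortest codeword for $D$-ary codes on finite sources under
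nondecreasing concave penalties.
\end{abstract}

\section{Introduction}

In a story told by R\'enyi \cite{Reny}, the defenders of a fortress must
learn what their scout has seen, although he can signal only ``yes'' or
``no.''  Baer \cite{Baer06} pointed out that their concern is to finish
before time runs out.  With a memoryless deadline, this means maximizing
the expectation of $\theta^{l}$, where $l$ is the number of questions
asked and $\theta\in(0,1)$ is the chance of having time for one more.

When should the first question simply be a guess at the likeliest
message?  For minimum expected length, Johnsen \cite{John} showed that
it suffices for this message to have probability at least $2/5$.  For
the siege, the corresponding threshold is $2\theta/(2\theta+3)$.  This
is Theorem~1 of \cite{Baer06}, and it reappears in
\cite[Theorem~3]{Baer11}.

The only earlier proof we know for the siege objective is Baer's.  It
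rests on the optimality of the generalized Huffman algorithm of Hu,
Kleitman, and Tamaki \cite{HKT}, Parker \cite{Park}, and Humblet
\cite{Humb}.  It first shows that at most four items remain when the
likeliest symbol is merged.  It then follows the final merges in two
cases, according to whether the heaviest competing item is itself the
result of a merge.  We replace all of this with one modification of a
code, valid at every depth, and one comparison of gain with loss.

Section~\ref{formal} fixes notation.  Section~\ref{main} proves the
theorem and recalls why its constant is best possible.
Section~\ref{related}, which is not needed for that proof, applies the
exchange to other lengths, code alphabets, and penalties.
Section~\ref{conclusion} discusses the closest earlier arguments.

\section{Setting Up the Problem}
\label{formal}

A source has $n\geq2$ symbols, with probabilities
$p(1)\geq p(2)\geq\cdots\geq p(n)$.  A binary prefix code assigns to
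symbol $i$ a bit string $c(i)$ of length $l(i)\geq1$, so that no
symbol's codeword is a prefix of another's.  Suppose that the number $T$
of bits that can be sent is independent of the message, with
$P[T\geq t]=\theta^t$.  The message then arrives with probability
$$F\triangleq\sum_{i=1}^n p(i)\theta^{l(i)},$$
and a code is \emph{optimal} if it maximizes $F$.  Optimal codes exist:
contracting the one-child nodes of a code tree lengthens no codeword and
leaves all lengths below $n$, so only finitely many codes need be
compared.

\section{The Shortest Codeword}
\label{main}

\begin{theorem}[Baer]
\label{one}
Let $0<\theta<1$.  If the largest probability satisfies
$p(1)\geq 2\theta/(2\theta+3)$, then some optimal code has $l(1)=1$.
\end{theorem}

Call the total probability of the codewords beginning with a given
string the \emph{mass} of that string.  A mass may be zero.

\begin{IEEEproof}
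Take an optimal code with $k=l(1)$ as small as possible, and suppose
that $k\geq2$.  No codeword is shorter than $c(1)$, since swapping the
two would reduce $l(1)$ without reducing $F$.

There are at least three $k$-bit strings other than $c(1)$, and their
masses sum to $1-p(1)$.  The two lightest of them, $v$ and $w$,
therefore have combined mass
\begin{equation}
q\leq\tfrac23\,(1-p(1))\leq p(1)/\theta,
\label{avg}
\end{equation}
the second inequality being the hypothesis rearranged.

Permuting the $k$-bit strings, as prefixes of codewords, preserves all
lengths and the prefix property.  We may thus assume that $c(1)=u0$ and
$v=u1$ for some string $u$.  Now replace prefixes as follows:
$$u0\to u,\qquad u1\to w1,\qquad w\to w0.$$
This gives a prefix code, because $u$, $w0$, $w1$, and the untouched
$k$-bit strings form a prefix-free set.

Shortening $c(1)$ adds $(1-\theta)\theta^{k-1}p(1)$ to $F$.  The
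codewords that grow by one bit had lengths at least $k$ and total
probability $q$, so they subtract at most $(1-\theta)\theta^{k}q$.  By
(\ref{avg}), the gain covers the loss.  The new code is therefore
optimal and has $l(1)=k-1$, contradicting the choice of $k$.
\end{IEEEproof}

For $1/2<\theta<1$, the four-symbol example of \cite{Baer06} shows that
the constant cannot be lowered.  Let $p=(a,r,r,r)$, where $r=(1-a)/3$
and $1/4\leq a<2\theta/(2\theta+3)$.  A best code with $l(1)=1$ has
lengths $(1,2,3,3)$.  Its value of $F$ minus that for $(2,2,2,2)$ is
$\theta(1-\theta)(a-2\theta r)$, which is negative.

To see the exchange at work, take another source used in \cite{Baer06}:
the Benford distribution $p(i)=\log_{10}(1+1/i)$, $1\leq i\leq9$, with
$\theta=0.6$.  Start from the suboptimal code
$$00,\ 01,\ 100,\ 101,\ 1100,\ 1101,\ 1110,\ 11110,\ 11111.$$
The strings $01$, $10$, and $11$ have masses of about $0.176$, $0.222$,
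and $0.301$, so $v=01$ and $w=10$.  The first four codewords become $0$,
$101$, $1000$, and $1001$, and $F$ rises from about $0.254$ to about
$0.281$.

\section{Other Lengths, Alphabets, and Penalties}
\label{related}

Now let codewords use the digits $0,\ldots,D-1$, where $D\geq2$, and
call a prefix code optimal if it minimizes $\sum_{i=1}^n p(i)f(l(i))$.
Write $\Delta(t)\triangleq f(t+1)-f(t)$, and assume that, for some
$\theta\in(0,1]$,
\begin{equation}
0\leq\Delta(t+1)\leq\theta\Delta(t)\quad\mbox{for all }t\geq1.
\label{decay}
\end{equation}
Since $f$ is nondecreasing, optimal codes exist as before.

The siege problem has $f(t)=-\theta^t$.  With $\theta=1$, condition
(\ref{decay}) admits every nondecreasing concave penalty, including
$f(t)=t$.  Taking $f(t)=P[T<t]$ covers any deadline, memoryless or not,
that is independent of the message and has
$P[T=t+1]\leq\theta P[T=t]$ for $t\geq1$.

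\begin{theorem}
\label{two}
Assume (\ref{decay}), and let $m\geq1$ be an integer.  If the largest
probability satisfies
\begin{equation}
p(1)\geq\frac{D\theta}{D\theta+D^{m+1}-1},
\label{thresh}
\end{equation}
then some optimal $D$-ary code has $l(1)\leq m$.
\end{theorem}

\begin{IEEEproof}
Take an optimal code with $k=l(1)$ least, and suppose that $k>m$.  As
before, no codeword is shorter than $k$.  Among the $D^k-1$ strings of
length $k$ other than $c(1)$, the $D$ lightest have combined mass
$$q\leq\frac{D\,(1-p(1))}{D^{m+1}-1}\leq\frac{p(1)}{\theta}.$$
Permute the prefixes of length $k$ so that $c(1)=u0$ and these $D$
strings are $uj$, for $1\leq j<D$, together with one further string $w$.
The replacements $u0\to u$, $uj\to wj$ $(1\leq j<D)$, and $w\to w0$
again give a prefix code.  Symbol $1$ saves $p(1)\Delta(k-1)$.  Since
$\Delta$ is nonincreasing, the other symbols pay at most
$$q\Delta(k)\leq q\theta\Delta(k-1)\leq p(1)\Delta(k-1).$$
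The new code is optimal and has $l(1)=k-1$, a contradiction.
\end{IEEEproof}

Threshold (\ref{thresh}) is best possible when $D\theta>1$ and
$\Delta(t)=b\theta^t$ with $b>0$.  This includes expected length, as
well as the siege problem for $\theta>1/D$.  To see it, put $k=m+1$ and
$n=D^k$.  Take $p=(a,r,\ldots,r)$, with $a$ at least $1/n$ and below the
threshold; equivalently, $r\leq a<D\theta r$.  Choose $\mu$ with
$a(D\theta)^{k-1}<\mu<r(D\theta)^k$, and set
$$\lambda\triangleq\frac{b\mu D}{D-1},\qquad
g_i(t)\triangleq p(i)f(t)+\lambda D^{-t}.$$
The difference
$$g_i(t+1)-g_i(t)=bD^{-t}\left[p(i)(D\theta)^t-\mu\right]$$
is negative for $t<k$ and positive for $t\geq k$, so each $g_i$ has its
unique minimum at $k$.  For a prefix code whose lengths are not all $k$,
the Kraft inequality $\sum_i D^{-l(i)}\leq1$ now gives
\begin{align*}
\sum_i p(i)f(l(i))&\geq\sum_i g_i(l(i))-\lambda\\
&>\sum_i g_i(k)-\lambda=f(k).
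\end{align*}
The fixed-length code has penalty $f(k)$, so every optimal code has
$l(1)=m+1$.

\section{Related Work and Conclusion}
\label{conclusion}

Theorem~\ref{one} and its extremal example are Baer's.  So is the use,
in this problem, of the fact that the two lightest of three items carry
at most two thirds of their total; he applies it to the weights left
near the end of the algorithm.  Exchange arguments on code trees go back
to Huffman \cite{Huff}.  What is added here is to apply the averaging to
ordinary probabilities at depth $l(1)$, whatever that depth may be.
This makes both the algorithm and the reduction to four items
unnecessary.

For expected length, Mohajer, Pakzad, and Kakhbod
\cite[Appendix~A]{MPK} give a short proof of Johnsen's result, which is
the closest in spirit to ours.  It uses the ordering of node
probabilities in a Huffman tree and rules out $l(1)\geq3$ and $l(1)=2$
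by separate arguments.  Also for expected length, Liu and Yan
\cite{LiYa} obtain the binary thresholds $2/(2^{m+1}+1)$ by following
Huffman merges.  To our recollection, those thresholds go back to
Montgomery and Kumar \cite{MoKu}, and Capocelli and De Santis
\cite{CaDe} treat $D$-ary analogues.  We claim no novelty for the case
$f(t)=t$ of Theorem~\ref{two}.

In conclusion, the exchange accounts for each factor in Baer's condition
$p(1)\geq\theta\cdot\frac23\cdot(1-p(1))$.  The other symbols have
probability $1-p(1)$, at most two thirds of this has to move down, and a
bit added there costs at most $\theta$ times what the bit removed from
$c(1)$ saves, per unit of probability.

\begin{thebibliography}{99}

\bibitem{Reny}
A.~R\'enyi, \emph{A Diary on Information Theory}.  New York: Wiley,
1987.

\bibitem{Baer06}
M.~B. Baer, ``R\'enyi to R\'enyi --- Source coding under siege,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006; arXiv:cs/0602067.

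\bibitem{John}
O.~Johnsen, ``On the redundancy of binary Huffman codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~26, no.~2, pp.~220--222, 1980.

\bibitem{Baer11}
M.~B. Baer, ``Redundancy-related bounds for generalized Huffman codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011; arXiv:cs/0702059.

\bibitem{HKT}
T.~C. Hu, D.~J. Kleitman, and J.~K. Tamaki, ``Binary trees optimum under
various criteria,'' \emph{SIAM J. Appl. Math.}, vol.~37, no.~2,
pp.~246--256, 1979.

\bibitem{Park}
D.~S. Parker, Jr., ``Conditions for optimality of the Huffman
algorithm,'' \emph{SIAM J. Comput.}, vol.~9, no.~3, pp.~470--489, 1980.

\bibitem{Humb}
P.~A. Humblet, ``Generalization of Huffman coding to minimize the
probability of buffer overflow,'' \emph{IEEE Trans. Inf. Theory},
vol.~27, no.~2, pp.~230--232, 1981.

\bibitem{Huff}
D.~A. Huffman, ``A method for the construction of minimum-redundancy
codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

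\bibitem{MPK}
S.~Mohajer, P.~Pakzad, and A.~Kakhbod, ``Tight bounds on the redundancy
of Huffman codes,'' arXiv:cs/0508039.

\bibitem{LiYa}
H.~Liu and W.~Yan, ``About optimal prefix codes over countably infinite
alphabets: Probabilistic intervals for the codeword lengths
assignment,'' arXiv:2604.17443, 2026.

\bibitem{MoKu}
B.~L. Montgomery and B.~V.~K. Vijaya Kumar, ``On the average codeword
length of optimal binary codes for extended sources,'' \emph{IEEE Trans.
Inf. Theory}, vol.~33, no.~2, 1987.

\bibitem{CaDe}
R.~M. Capocelli and A.~De Santis, ``A note on $D$-ary Huffman codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\end{thebibliography}
\end{document}
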